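# A subdivision-free proof of the dominance theorem for ordered medians on networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nickel and Puerto showed that the single facility ordered median problem with nonnegative weights on an undirected network has an optimal solution at a node or at a point where two weighted distances agree. We prove this by comparing each point with the first and the last point of its edge at which the same ordering of the distances holds. The proof does not subdivide the network, uses no earlier location theorem, and covers ties along whole segments without a separate case. We also treat several facilities when the rank weights are nonnegative and nonincreasing.

**Keywords:** Location, networks, ordered median, finite dominating set.

## 1 Introduction

Many network location problems are solved by reducing the continuum of possible sites to a finite list. The model for such results is Hakimi's theorem [1] that some node is a median. Levy [5] traced that theorem to concavity, and Hooker, Garfinkel and Chen [3] survey and unify many of its descendants. Nickel and Puerto [6] obtained a reduction for the ordered median objective, which includes the median, center and cent-dian objectives. Later developments can be found in [4] and [7].

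This paper gives a simpler proof of their main result, [6, Theorem 2.1]. The proofs known to us cut the network into pieces on which the order of the weighted distances is constant, and then minimize on each piece. We show that the cutting can be omitted, because the order has to agree at three points only.

To fix notation, let $\mathcal N=(\mathcal G,l)$ be a finite connected undirected network with nodes $\mathcal V=\{v_1,\dots,v_M\}$, $M\ge2$, positive edge lengths $l(e)$ and node weights $w_i\ge0$. Write $\mathcal P(\mathcal G)$ for its set of points and $d$ for the shortest path distance. We identify each edge $e=[u,v]$ with $[0,1]$, which orders its points. The weighted distance from $v_i$ to the point $x=(e,t)$ is

$$f_i(x):=w_i\,d(v_i,x)=w_i\min\{d(v_i,u)+t\,l(e),\; d(v_i,v)+(1-t)\,l(e)\}. \tag{1}$$

On each edge, $f_i$ is thus a minimum of two affine functions, so it is continuous and concave.

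Let $d_{(1)}(x)\le\dots\le d_{(M)}(x)$ be the numbers $f_1(x),\dots,f_M(x)$ in sorted order. Given rank weights $\lambda_1,\dots,\lambda_M\ge0$, the ordered median problem is to minimize

$$M_\lambda(x):=\sum_{i=1}^M\lambda_i\,d_{(i)}(x),\qquad x\in\mathcal P(\mathcal G). \tag{2}$$

As in [6], we denote it by $1/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$.

Section 2 proves the theorem and compares the proof with earlier ones. Section 3 deals with several facilities, and Section 4 concludes.

## 2 Dominance for $1/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$

For $i\ne j$ put

$$EQ_{ij}:=\{x\in\mathcal P(\mathcal G): f_i(x)=f_j(x)\},$$

and let $\mathcal{EQ}$ be the union of these sets. Theorem 2.1 of [6] states that $\mathcal V\cup\mathcal{EQ}$ contains an optimal solution.

The set $\mathcal{EQ}$ can be infinite. For a star with three leaves and unit lengths and weights, it is the whole network. It is therefore customary (see [4], [7]) to keep only the boundary $EQ'_{ij}$, which consists of the points of $EQ_{ij}$ that are limits of points outside $EQ_{ij}$. Let $\mathcal{EQ}'\subseteq\mathcal{EQ}$ be the union of these boundaries. We prove the theorem in this sharper form.

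**Theorem 2.1** *For nonnegative $w$ and $\lambda$, the function $M_\lambda$ attains its minimum over $\mathcal P(\mathcal G)$ at a point of $\mathcal V\cup\mathcal{EQ}'$, and hence at a point of $\mathcal V\cup\mathcal{EQ}$.*

**Proof.** For an edge $e$ and a permutation $\pi$, let $K(e,\pi)$ be the set of points $y\in e$ with

$$f_{\pi(1)}(y)\le f_{\pi(2)}(y)\le\dots\le f_{\pi(M)}(y). \tag{3}$$

This set is closed, so if it is nonempty it has a first and a last point. Let $C$ be the finite set of all these first and last points.

If $c\in C$ is not a node, then its chain (3) holds at $c$ and fails everywhere on one side of $c$ in $e$. So one of the inequalities in (3) fails at points arbitrarily near $c$, and by continuity it is an equality at $c$. Thus $C\subseteq\mathcal V\cup\mathcal{EQ}'$.

Any point $x$ lies in some $K(e,\pi)$, and so between its first point $a$ and its last point $b$. The function $g=\sum_i\lambda_if_{\pi(i)}$ is concave on all of $e$ and equals $M_\lambda$ at $a$, $x$ and $b$. Hence

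$$M_\lambda(x)=g(x)\ \ge\ \min\{g(a),g(b)\}=\min\{M_\lambda(a),M_\lambda(b)\}. \tag{4}$$

A best point of $C$ is therefore optimal. $\square$

The points $a$ and $b$ need not be neighboring candidates, and the order of the distances may change between them.

**Example.** Take a triangle $v_1v_2v_3$ with unit edges, join $v_4$ to $v_1$ by an edge of length 6, and let $w=(0,1,5,1)$. On $e=[v_1,v_2]$ we have

$$f_1=0,\qquad f_2=1-t,\qquad f_3=5\min\{1+t,\,2-t\},\qquad f_4=6+t.$$

Then $K(e,\mathrm{id})=[0,\tfrac14]\cup[\tfrac23,1]$. Inequality (4) compares each point of this set directly with $v_1$ and $v_2$, across both changes of order. It does so even for $\lambda=(0,0,0,1)$, where $M_\lambda=\max\{f_3,f_4\}$ is not concave between $v_1$ and $v_2$.

We now compare this with the proof in [6], which has three steps.

1. The points of $\mathcal{EQ}$ are inserted as nodes, and the network is split into subgraphs. This presupposes finitely many cut points. In general one must first pass to $\mathcal{EQ}'$ and check, by piecewise linearity, that it is finite.
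2. One permutation is seen to sort the distances throughout each subgraph. This rests on connectedness and the intermediate value theorem.
3. Hakimi's theorem is applied in each subgraph, in a form that allows demand nodes outside it.

Replacing step 3 by Levy's concavity argument gives the shortest earlier proof that we know: $M_\lambda$ is concave between consecutive cut points. That version still needs steps 1 and 2. Our proof keeps the concavity and replaces both steps by the observation that an inequality is tight where it ceases to hold. Finiteness is automatic, since each pair $(e,\pi)$ contributes at most two points.

One could also avoid step 1 by perturbing the last optimal point of an edge. That argument must first establish that an optimum exists, through the continuity of the sorted distances, and it does not by itself produce a finite candidate set. Above, both come out of (4), and $M_\lambda$ is never studied on an interval.

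The ingredients of our proof are classical. The use of concavity goes back to [1] and [5], and the sets $K(e,\pi)$ are the edge analogues of the ordered regions of continuous location theory (see [7]). The step that we have not seen elsewhere is to take only the two extreme points of the whole, possibly disconnected, set $K(e,\pi)$.

**Remark.** The set $C$ does not depend on $\lambda$, and the proof applies word for word to any functions $f_i$ that are continuous and concave on each edge. In that generality a finite subdivision with constant orders need not exist. For instance, take $f_1(t)=t(1-t)$ and $f_2(t)=f_1(t)+\varepsilon t^5\sin(1/t)$, with $f_2(0)=0$. For small $\varepsilon>0$ both functions are concave on $[0,1]$, and they cross infinitely often.

## 3 Extension to $N/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$

For a tuple $X=(x_1,\dots,x_N)$ of facilities put $f_i(X):=\min_j f_i(x_j)$, and define $M_\lambda(X)$ from these numbers as in (2). For general $\lambda$, Theorem 2.1 does not carry over [6]. In fact there is no finite dominating set of polynomial size, even on paths [8].

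For completeness we prove the positive result [6, Theorem 3.1], again by fixing one ordering. The argument combines Hakimi's device of fixing the assignment of nodes to facilities [2] with the rearrangement inequality used in [6], and we claim no novelty for it.

**Theorem 3.1** *If $w$ is nonnegative and $\lambda_1\ge\dots\ge\lambda_M\ge0$, then $M_\lambda$ attains its minimum over $\mathcal P(\mathcal G)^N$ at a tuple of nodes.*

**Proof.** Given $X$, number the nodes so that $f_1(X)\le\dots\le f_M(X)$. Assign each node to one nearest facility, and let $g_j$ be the sum of the functions $\lambda_if_i$ over the nodes $v_i$ assigned to $x_j$. Since $g_j$ is concave on an edge containing $x_j$, some end node $y_j$ of that edge has $g_j(y_j)\le g_j(x_j)$. For $Y=(y_1,\dots,y_N)$ we get

$$M_\lambda(Y)\le\sum_i\lambda_if_i(Y)\le\sum_jg_j(y_j)\le\sum_jg_j(x_j)=M_\lambda(X).$$

The first inequality holds because sorting a vector $z$ increasingly cannot raise $\sum_i\lambda_iz_i$. Indeed, exchanging $z_i>z_{i+1}$ lowers this sum by $(\lambda_i-\lambda_{i+1})(z_i-z_{i+1})\ge0$. A best tuple in the finite set $\mathcal V^N$ is therefore optimal. $\square$

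If $N\le M$ and distinct sites are required, repeated facilities can be moved to unused nodes. This raises no $f_i(Y)$, and so does not raise $M_\lambda(Y)$.

## 4 Conclusions

For nonnegative weights, the single facility theorem of Nickel and Puerto follows from one concavity inequality at three points that share an ordering. The earlier proof was already short, and the gain lies in removing its subdivision together with the facts needed to justify it. The same argument gives the boundary form of the theorem, the existence of an optimum, and a finite dominating set common to all $\lambda\ge0$. We do not claim a faster algorithm; for algorithms see [4].
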